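# Community Detection With Least-Connected Sampling: Balanced Sketches and a Sharp Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** A graph can be clustered by sampling a small induced subgraph, called a sketch, clustering it, and extending the labels. Sampling nodes of low degree helps the sketch capture small clusters, but only when inter-cluster edges are rare. We ask what happens when degree is counted in the sketch instead of the graph, so that the next sample is always a node with the fewest sampled neighbors. In the partially observed planted partition model, this rule balances the sketch at every inter-cluster density. It gives exact recovery with a sketch size that depends only logarithmically on the size of the graph. When inter-cluster edges dominate and the sketch is of subpolynomial size, we find the sharp threshold for the number of samples as an explicit function of the cluster sizes. Just above it, every node is classified correctly. Just below it, every rule that selects nodes by their degree in the sketch misses the smallest cluster entirely.

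## I. Introduction

Convex programs for community detection have strong guarantees, but they are expensive on large graphs. Rahmani, Beckus, Karimian and Atia [1] reduce the cost in three steps. They sample $N'$ of the $N$ nodes, cluster the induced sketch, and assign each node to the sketch cluster with which it is most densely connected.

The difficulty is that the sketch must represent the small clusters. Their Sparsity-based Sampling (SbS) therefore draws nodes with probability inversely proportional to degree. Suppose there are $r$ clusters, the smallest of size $n_{\min}$, with intra-cluster edge probability $p$, inter-cluster edge probability $q$, and observation probability $\rho$. SbS works well when $q=O(n_{\min}/N)$. For constant $p,q,\rho>0$, however, every degree is $\Theta(N)$. SbS then needs $\Omega(N/n_{\min})$ draws merely to meet the smallest cluster, as does Uniform Random Sampling (URS).

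This paper studies the rule obtained by counting neighbors in the sketch built so far: *always add an unsampled node with the fewest sampled neighbors.* We call it Least-Connected Sampling (LCS). It uses no model parameters and never estimates a partition.

### A. Contributions

First, we prove exact recovery for every $q<p$ with

$$N'=O\!\left(\frac{r(p+rq)\log N}{\rho(p-q)^2}\right),\qquad\text{provided that } n_{\min}\ge N'/r .$$

For fixed $r,p,q,\rho$, a sketch of $O(\log N)$ nodes thus recovers clusters of size $\Theta(\log N)$ alongside clusters of size $\Theta(N)$. When $rq=O(p)$, a matching lower bound holds for all algorithms that read columns of the adjacency matrix (Proposition 6).

Our main result concerns the remaining regime, $rq/p\to\infty$. Under the conditions of Theorem 7, recovery has a sharp threshold at

$$N^*=\frac{2q(1-\rho q)}{\rho(p-q)^2}\left(\sum_{k=1}^r\Big(\sqrt{\log n_k}-\sqrt{\log n_{\min}}\Big)\right)^{2},\tag{1}$$

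where $n_1,\dots,n_r$ are the cluster sizes. No rule that selects nodes by their degree in the sketch has a smaller threshold.

LCS selects nodes because of their edges to one another, so the sketch does not follow a block model. Most of the analysis is devoted to this dependence.

**Table I.** Sufficient conditions for exact recovery, up to constants. Here $f=N/n_{\min}$ and $\gamma=1-2\max\{1-p,q\}\le p-q$.

| Approach | Minimum cluster size | Nodes clustered |
|---|---|---|
| URS [1] | $\sqrt N\log N/(\rho\gamma^2)$ | $f^2\log^2N/(\rho\gamma^2)$ |
| SbS [1], $q=\omega(1/f)$ | $r\sqrt{qN}\log^2N/(\rho\gamma^2)$ | $r^2q^2f^2\log^4N/(\rho\gamma^2)$ |
| SbS [1], $q=O(1/f)$ | $r\log^3N/(\rho\gamma^2)$ | $r^2\log^4N/(\rho\gamma^2)$ |
| Peeling with [13] | $rp\log N/(\rho(p-q)^2)$ | $N$, then recursively |
| LCS, every $q<p$ | $(p+rq)\log N/(\rho(p-q)^2)$ | $r(p+rq)\log N/(\rho(p-q)^2)$ |

**Paper organization:** Section II reviews earlier work and fixes the model. Section III gives the algorithm and its general guarantee. Section IV contains the lower bounds and the sharp threshold, and Section V gives the running time. The proofs are in the appendices.

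## II. Background and Related Work

### A. Sampling

Choosing each point to be unlike its predecessors is an old idea, found in kernel herding [2] and farthest-first traversal [3]. LCS is herding with the adjacency matrix as kernel and no attraction term. Greedy graph samplers that aim to cover all communities were studied experimentally in [4], [5]. Beckus and Atia [6] keep the sketch of an evolving network balanced by using an estimated partition.

Mixon and Xie [7] and Abdalla and Bandeira [8] analyze semidefinite programs on uniform sketches of two equal communities. There the sample is independent of the edges. The recovery theorem for SbS in [1] takes it as a hypothesis that the sketch follows a block model.

### B. Performance and Limitations of Existing Algorithms

The semidefinite guarantees of [9], [10] require $n_{\min}=\Omega(\sqrt N)$ when $p,q,\rho$ are constant. Ailon, Chen and Xu [11] pass this barrier by peeling, that is, by repeatedly finding and deleting large clusters. Their assumption of a gap in the cluster sizes was removed in [12], [13]. The peeling row of Table I comes from applying the condition of Zurek and Chen [13] to the largest remaining cluster. Our size requirement is smaller by a factor of order $\min\{r,p/q\}$, and only one small graph is clustered.

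For $p=1-q$ and $\rho=1$, the paper [13] also interleaves sampling with clustering to recover all clusters of size $\Omega(r^2\log N/(p-q)^2)$. Our requirement is smaller by a factor of $r$. That method can read fewer matrix entries than ours, however, and peeling tolerates additional clusters below the recoverable size.

### C. Data Model

**Data Model 1.** The nodes are partitioned into clusters $\mathcal C_1,\dots,\mathcal C_r$, where $r\ge2$. Each pair is joined with probability $p$ within a cluster and $q<p$ across clusters. Each pair is observed with probability $\rho>0$. All these choices are independent.

The adjacency matrix $\mathbf A$ has zeros on the diagonal and at unobserved pairs. Its off-diagonal entries therefore have mean $a=\rho p$ within clusters and $b=\rho q$ across clusters.

### D. Notation

We write $\delta=a-b$, $\sigma^2=b(1-b)$, $L=\log N$, and $\varphi(\mu)=4\sqrt{\mu L}+4L$. The number of neighbors of $v$ in a set $S$ is $e(v,S)$.

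The first $t$ samples form $S_t=\{u_1,\dots,u_t\}$, and $t_k=|S_t\cap\mathcal C_k|$. The *sketch degree* of $v$ is $d_t(v)=e(v,S_t)$. The final sketch has adjacency matrix $\mathbf A'$ and clusters $\mathcal I_k=S_{N'}\cap\mathcal C_k$. Their sizes $n'_k$ have average $m=N'/r$. The matrix $\mathbf Y^*$ equals one on the blocks $\mathcal I_k\times\mathcal I_k$ and zero elsewhere.

The all-ones matrix is $\mathbf J$, the spectral norm is $\|\cdot\|$, and the entrywise $\ell_1$-norm is $\|\cdot\|_1$. The letter $C$ denotes absolute constants, and "whp" means with probability tending to one.

## III. Structure of the Proposed Approach

Algorithm 1 follows the framework of [1]. Its second step is the standard relaxation used in [9], [13], without a trace penalty.

> **Algorithm 1.** Input: $\mathbf A$, $N'$, and a number $\tau$ with $|\tau-(a+b)/2|\le\delta/4$.
>
> 1. *Node sampling.* For $t=0,\dots,N'-1$, let $u_{t+1}$ minimize $d_t(v)$ over $v\notin S_t$. Break ties uniformly at random.
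> 2. *Subgraph clustering.* Maximize $\langle\mathbf A'-\tau\mathbf J,\mathbf Y\rangle$ over positive semidefinite, entrywise nonnegative $\mathbf Y$ with unit diagonal. Read the sketch clusters $\hat{\mathcal I}_k$ from the blocks of the solution.
> 3. *Full data clustering.* Assign each node $v$ to a cluster maximizing $e(v,\hat{\mathcal I}_k)/|\hat{\mathcal I}_k|$.

The results of this section are proved in Appendix A.

### A. Node Sampling

Sampling from a cluster raises the sketch degrees of its other members. An overrepresented cluster is therefore passed over until the others catch up.

**Lemma 1 (Balance).** If $n_{\min}\ge m$, then with probability at least $1-4N^{-4}$,

$$\delta\,(n'_{\max}-n'_{\min})\le C\big(\sqrt{(a+rb)mL}+L\big).$$

### B. Subgraph Clustering

The next two lemmas control the bias created by selection. They hold for all cluster sizes and all $N'\le N$.

**Lemma 2 (Edge counts).** With probability at least $1-CN^{-2}$, for all $k\ne l$ and all $v\in\mathcal C_k$, sampled or not,

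$$an'_k-16\sqrt{an'_kL}-2\le e(v,\mathcal I_k)\le an'_k+\varphi(an'_k),$$

$$e(v,\mathcal I_l)\le bn'_l+\varphi(bn'_l),\qquad e(v,S_{N'}\setminus\mathcal I_k)\le bN'+\varphi(bN').$$

**Lemma 3 (Noise in the sketch).** Let $\mathbf W=\mathbf A'-b\mathbf J-\delta\mathbf Y^*$. With probability at least $1-CN^{-2}$,

$$\|\mathbf W\|\le C\sqrt{(bN'+an'_{\max}+L)L}.$$

### C. Full Data Clustering

One deterministic condition covers Steps 2 and 3. It permits a perturbation $\boldsymbol\Theta$ with small entries, which will be needed for the sharp threshold.

**Lemma 4 (Sufficient condition).** Let $\eta=\delta/30$. Algorithm 1 recovers the partition if $n'_{\min}\ge1$ and:

1. For all $k\ne l$ and $v\in\mathcal C_k$, we have $e(v,\mathcal I_k)\ge(a-\eta)n'_k$ and $e(v,\mathcal I_l)\le(b+\eta)n'_l$.
2. Some symmetric $\boldsymbol\Theta$ with entries in $[-\eta,\eta]$ satisfies $\|\mathbf W-\boldsymbol\Theta\|\le\eta n'_{\min}$.

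**Theorem 5.** There is an absolute constant $C_0$ such that, if

$$C_0\,\frac{(p+rq)\log N}{\rho(p-q)^2}\le\frac{N'}{r}\le n_{\min},\tag{2}$$

then Algorithm 1 recovers the partition with probability at least $1-CN^{-2}$.

*Remark 1.* Since $f\ge r$, the small-$q$ regime of [1] has $rq=O(1)$. In that regime, Theorem 5 removes a factor of $r$, as well as logarithmic factors, from both requirements for SbS. In the large-$q$ regime, it removes the dependence on $f$ and $\sqrt N$.

## IV. Limits on Capturing Small Clusters

The results of this section are proved in Appendix B. Throughout, $c>0$ is fixed and $a\le1-c$.

### A. Few Inter-Cluster Edges

When $rq=O(p)$, Theorem 5 uses $O(raL/\delta^2)$ samples. This order is necessary even for balanced graphs.

**Proposition 6.** Let the cluster labels be independent and uniform, and let $r,N'\le N^{1/5}$. There is $c'=c'(c)>0$ such that, if $N'\le c'raL/\delta^2$, every algorithm that adaptively reads $N'$ columns of $\mathbf A$ fails to recover the partition whp.

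### B. Many Inter-Cluster Edges

At each step, a *sketch-degree rule* chooses one of the values $d_t(v)$, $v\notin S_t$. It then samples uniformly among the unsampled nodes having that value. The choice of value may depend on the columns already read, on independent randomness, and even on the true labels. The class contains URS, LCS, and sampling in proportion to any function of $t$ and $d_t(v)$.

We measure imbalance by

$$D=\frac1r\sum_{k=1}^r\frac{\sqrt{\log n_k}-\sqrt{\log n_{\min}}}{\sqrt{\log N}}\in[0,1],$$

so that (1) becomes $N^*=2\sigma^2r^2D^2L/\delta^2$.

**Theorem 7 (Sharp threshold).** Let $N\to\infty$, with all model parameters allowed to vary. Suppose that $rq/p\to\infty$, $D\ge c$, and $N^*=N^{o(1)}$. Fix $\alpha>0$ and let $N'=\lfloor\alpha N^*\rfloor$.

1. If $\alpha>1$ and $n_{\min}\ge N'/r$, then whp every cluster has $\Theta(N'/r)$ nodes in the LCS sketch, and Algorithm 1 recovers the partition.
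2. If $\alpha<1$, then for every sketch-degree rule, whp the sketch contains no node of a given smallest cluster.

*Remark 2.* The threshold has a simple interpretation. The least sketch degree in $\mathcal C_k$ is about

$$bt+\delta t_k-\sigma\sqrt{2t\log n_k}.$$

A large cluster has more chances to contain a node of unusually low degree. The smallest cluster is first sampled when the terms $\delta t_k$ have offset this advantage in every other cluster. Substituting these values into $\sum_kt_k=t$ gives $t=N^*$.

*Remark 3.* Suppose one cluster has size $N^\beta$, with $0<\beta<1$, and the others have size $N^{1-o(1)}$. Then

$$N^*\sim 2\sigma^2r^2(1-\sqrt\beta)^2L/\delta^2 .$$

For constant $p,q,\rho$, URS and SbS need $\Omega(N^{1-\beta})$ samples on this graph.

*Remark 4.* Part 2 of Theorem 7 concerns sketch-degree rules only. It does not cover samplers that distinguish between nodes of equal sketch degree, for instance by clustering between samples.

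## V. Computational Complexity

LCS keeps one counter per node and reads one column per sample. Step 3 uses the same columns, so Steps 1 and 3 take $O(NN')$ time. Step 2 is a single semidefinite program of order $N'$. For fixed $r,p,q,\rho$, the total time is $O(N\log N)$, even when the graph has $\Theta(N^2)$ edges.

## VI. Conclusion

Counting neighbors in the sketch makes low-degree sampling effective at every inter-cluster density, and the resulting sketch can be clustered despite its selection bias. In the regimes treated here, the number of samples has optimal order when $rq=O(p)$. When $rq/p\to\infty$, it has the optimal constant among sketch-degree rules.

## Appendix A. Proofs for the General Guarantee

We use Bernstein's inequality in the following form. A sum of independent centered variables, each bounded in absolute value by $\theta$ and with total variance at most $s^2$, exceeds $\sqrt{2s^2x}+2\theta x/3$ with probability at most $e^{-x}$. In particular, a sum of independent Bernoulli variables with mean $\mu$ deviates by more than $\varphi(\mu)$ with probability at most $2N^{-6}$. By the Chernoff bound, it falls below $\mu-4\sqrt{\mu L}$ with probability at most $N^{-8}$.

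We implement tie-breaking by an independent random ordering of the nodes for each step. In this appendix we condition on those orderings.

**Edge lists.** Obtain $\mathbf B$ from $\mathbf A$ by deleting each intra-cluster edge independently with probability $\delta/a$, and put $\mathbf F=\mathbf A-\mathbf B$. The off-diagonal entries of $\mathbf B$ are Bernoulli($b$). Those of $\mathbf F$ are Bernoulli($\delta$) within clusters and zero across clusters.

For each node $v$, list the entries joining it to $u_1,u_2,\dots$ for as long as $v$ remains unsampled. Extend each list by independent variables. We use three families of lists:

- **(a)** The entries of $\mathbf B$, with partial sums $B_v(\cdot)$.
- **(b)** The entries of $\mathbf F$ to samples in the cluster of $v$, with partial sums $F_v(\cdot)$.
- **(c)** Two lists of entries of $\mathbf A$: those to samples inside the cluster of $v$, with partial sums $U_v(\cdot)$, and those to samples outside it, with partial sums $V_v(\cdot)$.

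When $u_t$ is selected, no pair joining it to an unsampled node has been examined. Hence each family, taken on its own, consists of independent i.i.d. sequences. Their parameters are $b$ in (a), $\delta$ in (b), and $a$ and $b$ in (c). For $v\in\mathcal C_k\setminus S_t$,

$$d_t(v)=B_v(t)+F_v(t_k)=U_v(t_k)+V_v(t-t_k).\tag{3}$$

Family (c) determines everything the sampler reads, so it may be drawn in advance. These facts hold for every sketch-degree rule.

With probability at least $1-4N^{-4}$, for all $v$ and $t\le N$,

$$|B_v(t)-bt|\le\varphi(bt),\qquad|F_v(t)-\delta t|\le\varphi(\delta t).\tag{4}$$

**Proof of Lemma 1.** We may assume $n'_{\min}<m$. A least-sampled cluster then contains a node $w$ that is never sampled. Let $u_{t+1}$ be the last sample from a most-sampled cluster, and put $g=\delta(n'_{\max}-n'_{\min})$. Since $d_t(u_{t+1})\le d_t(w)$, (3) and (4) give

$$g\le\delta+2\varphi(bN')+2\varphi(\delta n'_{\max}).$$

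Use $\delta n'_{\max}\le\delta m+g$ and $8\sqrt{gL}\le g/2+32L$, and rearrange. ∎

**Proof of Lemma 2.** *Upper bounds.* Fix $v\in\mathcal C_k$, and let $T$ be one of $\mathcal C_k\setminus\{v\}$, $\mathcal C_l$, or the complement of $\mathcal C_k$. The entries joining $v$ to $T$ are i.i.d. Hide them, reveal all other entries, and run LCS as follows.

While $v$ is unsampled, read $A_{uv}$ when $u\in T$ is sampled. This determines the sketch degrees of all unsampled nodes.

Once $v$ is sampled, compute provisional degrees by treating unread entries as zero. Let $w$ be the provisional minimizer, with ties resolved by the current ordering. Provisional degrees never exceed true degrees. So if $w$ has no unread entry, it is the true minimizer, and we sample it. Otherwise we read $A_{wv}$. If it is zero, $w$ is again the true minimizer, and we sample it. If it is one, we update the provisional degree and repeat.

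The hidden entries, in the order read, form an initial segment of an i.i.d. sequence $\xi_1,\xi_2,\dots$. Let $n=|S_{N'}\cap T|$. The entry of every sampled node of $T$ has been read, and every zero that was read belongs to a sampled node. The sampled nodes therefore have at least as many zeros as $\xi_1,\dots,\xi_n$, so

$$e(v,S_{N'}\cap T)\le\xi_1+\dots+\xi_n .$$

Bernstein's inequality and a union bound over $v,T,n$ give all three upper bounds.

*Lower bound.* Use family (c), and write $\xi_w(1),\xi_w(2),\dots$ for the intra-cluster list of $w$. Let $\mathcal G$ be the event that, among the first $N$ terms of every such list, any $\ell$ consecutive terms have sum at least $a\ell-4\sqrt{a\ell L}$. Then $\mathbb P(\mathcal G^c)\le N^{-5}$. On $\mathcal G$, the lower bound holds for every unsampled node.

Let $H=(u_t,d_{t-1}(u_t))_{t\le N'}$ be the history. A given history occurs exactly when every node loses the comparison with the prescribed winner at each step at which it stays unsampled, and has the prescribed degree if it is sampled. By (3), this is an intersection of events, one for the lists of each node. Thus **the lists of distinct nodes remain independent given $H$.**

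Let $w_1,\dots,w_n$ be the nodes of $\mathcal I_k$ in sampling order. For $i<j$ we have $A_{w_iw_j}=\xi_{w_j}(i)$. The event imposed on $w_j$ consists of lower bounds on its earlier degrees and an equality for its final degree. Exchange a zero in position $i$ of its list with a one in position $i'$, where $i<i'<j$. This preserves both the event and the probability of the list. It follows that $\mathbb P(\xi_{w_j}(i)=1\mid H)$ is nonincreasing in $i$ for $i<j$.

By Markov's inequality, $\mathbb P(\mathcal G^c\mid H)\le1/N$ except with probability $N^{-4}$. For such histories, averaging over positions $i,\dots,j-1$ gives

$$\mathbb P(A_{w_iw_j}=1\mid H)\ge a-\frac1N-4\sqrt{\frac{aL}{j-i}} .$$

For fixed $i$, the entries $A_{w_iw_j}$ with $j>i$ are conditionally independent. Their sum has conditional mean at least $a(n-i)-1-8\sqrt{anL}$. By the Chernoff bound, it is at least $a(n-i)-1-12\sqrt{anL}$ except with probability $N^{-8}$. On $\mathcal G$, the entries with $j<i$ sum to at least $a(i-1)-4\sqrt{anL}$. Add these estimates and take a union bound over the sampled nodes. ∎

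The next lemma bounds a matrix whose rows are chosen from a pool of random candidates. Its proof is the light and heavy pair argument of Kahn and Szemerédi [14] (see also [15]), with a weighted union bound.

**Lemma 8 (Selected rows).** Let the $\xi_v$ be independent i.i.d. Bernoulli($\pi$) sequences. Fix $s\le n$, lengths $\ell_1,\dots,\ell_s\le n$, and $\Lambda\ge\max\{1,\log n\}$. For each $v$ and $i$, let $\mathcal E_{v,i}$ be an event determined by the first $\ell_i$ terms of $\xi_v$. Suppose there are numbers $\pi_{v,i}\in[0,\pi]$ and $\omega_{v,i}\ge0$ such that $\sum_v\omega_{v,i}\le e^\Lambda$ and

$$\mathbb P(\mathcal F\cap\mathcal E_{v,i})\le\omega_{v,i}\,\mathbb P_{\pi_{v,i}}(\mathcal F)\tag{5}$$

for every event $\mathcal F$ determined by those terms. Here $\mathbb P_{\pi'}$ is the i.i.d. Bernoulli($\pi'$) law.

A *selection* is a tuple of distinct indices $v_1,\dots,v_s$ for which every $\mathcal E_{v_i,i}$ holds. It defines $s\times n$ matrices by $G_{ij}=\xi_{v_i}(j)$ and $M_{ij}=\pi_{v_i,i}$ for $j\le\ell_i$, with zeros elsewhere. With probability at least $1-2e^{-4\Lambda}$, every selection satisfies

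$$\|\mathbf G-\mathbf M\|\le C\sqrt{d\Lambda},$$

where $d$ is the maximum of $\pi n$, $\Lambda$, and all row and column sums of $\mathbf G$.

**Proof.** We may assume $\pi>0$. Fix a set $I$ of rows. For each assignment of distinct indices to $I$, consider an event determined by those rows, with probability at most $\varepsilon$ under the product of the laws $\mathbb P_{\pi_{v_i,i}}$. By (5) and independence, the probability that some selection realizes its event is at most $e^{\Lambda|I|}\varepsilon$. We use this bound twice.

Take $1/4$-nets of the two unit spheres, each with at most $9^n$ points. It suffices to bound $\mathbf x^T(\mathbf G-\mathbf M)\mathbf y$ on the nets. Put $\theta=\sqrt{\pi/(n\Lambda)}$. Call $(i,j)$ light if $|x_iy_j|\le\theta$, and heavy otherwise.

Apply Bernstein's inequality with exponent $10n\Lambda$. For all selections and net points, the light pairs contribute at most $12\sqrt{\pi n\Lambda}$, except with probability $81^ne^{-9n\Lambda}\le e^{-4\Lambda}$.

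Next apply it with exponent $6\Lambda(|I|+|J|)$, and sum over nonempty row sets $I$ and column sets $J$. Except with probability $e^{-4\Lambda}$, all selections satisfy

$$G(I,J):=\sum_{i\in I,\,j\in J}G_{ij}\le2\pi|I||J|+7\Lambda(|I|+|J|).\tag{6}$$

It remains to bound the heavy pairs. Their contribution from $\mathbf M$ is at most $\pi/\theta$ in absolute value. For $\mathbf G$, let $I_g=\{i:2^{-g-1}<|x_i|\le2^{-g}\}$, and define $J_{g'}$ likewise from $\mathbf y$. The numbers $\lambda_g=4^{-g}|I_g|$ sum to at most 4, as do $\mu_{g'}=4^{-g'}|J_{g'}|$. We must sum $2^{-g-g'}G(I_g,J_{g'})$ over the pairs with $2^{g+g'}<1/\theta$.

Let $K=\sqrt{d/\Lambda}$. If $2^{g'-g}>K$, the row sums bound the term by $d\lambda_g2^{g-g'}$, and these terms total at most $8d/K$. The case $2^{g-g'}>K$ is symmetric. By (6), each remaining term is at most

$$2\pi\lambda_g\mu_{g'}/\theta+7\Lambda\big(\lambda_g2^{g-g'}+\mu_{g'}2^{g'-g}\big).$$

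These total at most $32\pi/\theta+112\Lambda K$. Every contribution is $O(\sqrt{d\Lambda})$. ∎

**Proof of Lemma 3.** Let $\mathbf B'$ and $\mathbf F'$ be the restrictions of $\mathbf B$ and $\mathbf F$ to the sketch, in sampling order. Row $t+1$ of the lower triangle of $\mathbf B'$ consists of the first $t$ terms of list (a) of $u_{t+1}$. Each diagonal block of $\mathbf F'$ is built in the same way from family (b).

Apply Lemma 8 with sure events, $\pi_{v,i}=\pi$, $\omega_{v,i}=1$, and $\Lambda=L$. For $\mathbf F'$, take a union bound over the possible block sizes. Lemma 2 bounds the row and column sums, so

$$\|\mathbf B'-b(\mathbf J-\mathbf I)\|\le C\sqrt{(bN'+an'_{\max}+L)L},\tag{7}$$

$$\|\mathbf F'-\delta(\mathbf Y^*-\mathbf I)\|\le C\sqrt{(an'_{\max}+L)L}.\tag{8}$$

The two matrices on the left sum to $\mathbf W+a\mathbf I$. ∎

**Proof of Lemma 4.** We adapt the primal argument of [10]. Let $\mathbf Y$ be feasible and put $\boldsymbol\Delta=\mathbf Y-\mathbf Y^*$. Its entries are nonpositive within clusters and nonnegative across clusters. Hence

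$$\langle b\mathbf J+\delta\mathbf Y^*-\tau\mathbf J+\boldsymbol\Theta,\boldsymbol\Delta\rangle\le-(\delta/4-\eta)\|\boldsymbol\Delta\|_1 .$$

Let $\mathbf Z=\mathbf W-\boldsymbol\Theta$, and let $\boldsymbol\Pi$ project onto the orthogonal complement of the cluster indicators. Write $z_{u,l}$ for the average of row $u$ of $\mathbf Z$ over $\mathcal I_l$, and $\bar z_{kl}$ for the average over $\mathcal I_k\times\mathcal I_l$. For $u\in\mathcal I_k$ and $v\in\mathcal I_l$,

$$(\mathbf Z-\boldsymbol\Pi\mathbf Z\boldsymbol\Pi)_{uv}=z_{u,l}+z_{v,k}-\bar z_{kl}.$$

Each row average is at least $-2\eta$ when $k=l$ and at most $2\eta$ otherwise. Also $|\bar z_{kl}|\le\|\mathbf Z\|/n'_{\min}\le\eta$. Therefore

$$\langle\mathbf Z-\boldsymbol\Pi\mathbf Z\boldsymbol\Pi,\boldsymbol\Delta\rangle\le5\eta\|\boldsymbol\Delta\|_1 .$$

Since $\boldsymbol\Pi\mathbf Y^*=0$ and $\mathbf Y\succeq0$,

$$\langle\boldsymbol\Pi\mathbf Z\boldsymbol\Pi,\boldsymbol\Delta\rangle\le\|\mathbf Z\|\operatorname{tr}(\boldsymbol\Pi\mathbf Y)=\|\mathbf Z\|\sum_k\frac1{n'_k}\sum_{u,v\in\mathcal I_k}(1-Y_{uv})\le\eta\|\boldsymbol\Delta\|_1 .$$

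Adding the three bounds gives $\langle\mathbf A'-\tau\mathbf J,\boldsymbol\Delta\rangle\le-\delta\|\boldsymbol\Delta\|_1/60$. Thus $\mathbf Y^*$ is the unique optimum. Step 3 is correct by condition 1, because $a-\eta>b+\eta$. ∎

**Proof of Theorem 5.** Condition (2) gives $\sqrt{(a+rb)mL}\le\delta m/\sqrt{C_0}$. Since $\delta\le a$, it also gives $L\le\delta m/C_0$. For large $C_0$, Lemma 1 yields $m/2\le n'_k\le2m$. The errors for $e(v,\mathcal I_k)$ and $e(v,\mathcal I_l)$ in Lemma 2, and the bound in Lemma 3, are then at most $C\delta m/\sqrt{C_0}$. Lemma 4 applies with $\boldsymbol\Theta=0$. ∎

## Appendix B. Proofs for the Lower Bounds and the Sharp Threshold

**Proof of Proposition 6.** Reveal the labels of all sampled nodes and of the first $\lceil2rL\rceil$ nodes. Whp these include every cluster, so recovering the partition determines all labels. Given the revealed information, the remaining labels are independent. The best estimator is therefore maximum likelihood at each node, with ties going to the smallest label.

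Give each node one edge list per cluster, drawn in advance as in Appendix A. Fix clusters $k<l$ and counts $j_k+j_l\le2N'/r$. Call a node *confusing* if its label is $k$ or $l$ and the likelihood test between these labels errs on the first $j_k$ and $j_l$ terms of the corresponding lists.

The Hellinger affinity of one term is $\psi=\sqrt{ab}+\sqrt{(1-a)(1-b)}$. We have $\psi\ge c$ and $2(1-\psi)\le\delta^2/a+\delta^2/c$, so $-\log\psi=O_c(\delta^2/a)$. By the inequality $\sum\min(P,Q)\ge\frac12(\sum\sqrt{PQ})^2$, nodes are independently confusing with probability at least

$$\frac{\psi^{4N'/r}}{2r}\ge\frac{N^{-1/2}}{2r}$$

when $c'$ is small. Thus whp, for every choice of $k,l,j_k,j_l$, more than $N^{0.3}/4$ nodes are confusing. This exceeds the number of revealed labels. Taking $k,l$ to be the two least-sampled clusters shows that maximum likelihood misclassifies a node. ∎

**Preliminaries for Theorem 7.** Implied constants may now depend on $c$ and $\alpha$. Define

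$$x_k=\sqrt{\log n_k/L},\qquad h_t=\sigma\sqrt{2tL},\qquad h=h_{N'},\qquad R=\sigma^2r/\delta .$$

Since $cb\le\sigma^2\le b$ and $\delta\le a$, both $r$ and $R$ tend to infinity. Direct substitution gives

$$h=\Theta(RL)=\Theta(\sqrt{bN'L}),\qquad\delta m=(\sqrt\alpha D+o(1))h,\qquad am+L=o(bN').\tag{9}$$

In particular, $r\le N'=N^{o(1)}$.

The binomial probability $\mathbb P(\mathrm{Bin}(t,b)=i)$ lies between $(t+1)^{-1}e^{-t\,\mathrm{KL}(i/t\|b)}$ and $e^{-t\,\mathrm{KL}(i/t\|b)}$. Also $\mathrm{KL}(b+w\|b)\sim w^2/(2\sigma^2)$ when $w=o(\sigma^2)$. Hence, for $t\le N'$ with $\sigma^2t/L\to\infty$, uniformly over bounded $z$,

$$t\,\mathrm{KL}(b-zh_t/t\,\|\,b)=(z^2+o(1))L,\qquad\mathbb P(\mathrm{Bin}(t,b)=bt-zh_t)=N^{-z^2+o(1)}.\tag{10}$$

The second formula is for integer values of $bt-zh_t$. By monotonicity of the divergence, its upper bound also holds for the tail beyond that value.

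**Proof of Theorem 7, part 1.**

*Step 1: The least degree in each cluster.* Lemma 1 and (9) give $n'_{\max}=O(m)$, so $\varphi(\delta n'_{\max})=o(h)$. By (3) and (4), uniformly for $t\le N'$ and $v\in\mathcal C_k\setminus S_t$,

$$d_t(v)=B_v(t)+\delta t_k+o(h).\tag{11}$$

We claim that whp, uniformly over $t\le N'$ and clusters with an unsampled node,

$$\min_{v\in\mathcal C_k\setminus S_t}B_v(t)=bt-x_kh_t+o(h).\tag{12}$$

It suffices to obtain an error $O(\varepsilon h)$ for each fixed $\varepsilon>0$. For $t\le\varepsilon^2N'$, this follows from (4).

For larger $t$, (10) and a union bound show that whp $|B_v(t)-bt|\le(x_k+\varepsilon)h_t$ for all $t$, $k$ and $v\in\mathcal C_k$. The failure probability is at most $rN'N^{-\varepsilon^2+o(1)}$. This proves the lower bound in (12), and also the upper bound when $x_k\le\varepsilon$.

When $x_k>\varepsilon$, count the nodes $v\in\mathcal C_k$ with $B_v(t)\le bt-(x_k-\varepsilon)h_t$. By (10), this count is binomial with mean at least $N^{\varepsilon^2-o(1)}$. Whp it exceeds $N'$ for all such $k$ and $t$, so one of these nodes is unsampled. This proves (12).

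*Step 2: Every cluster is represented.* Suppose $n'_{\min}<m$. A least-sampled cluster $\mathcal C_l$ then always has an unsampled node. Whenever $u_{t+1}\in\mathcal C_k$, (11) and (12) give

$$\delta t_k\le\delta t_l+(x_k-x_l)h_t+o(h).$$

Applying this at the last sample from $\mathcal C_k$ yields

$$\delta n'_k\le\delta n'_{\min}+(x_k-x_{\min})h+o(h),$$

which also holds if $n'_k=0$. Averaging over $k$ and using (9), we obtain

$$\delta n'_{\min}\ge\big((\sqrt\alpha-1)D-o(1)\big)h.\tag{13}$$

If $n'_{\min}=m$, then (13) follows directly from (9). Thus every $n'_k$ is $\Theta(m)$. Since $m\delta^2/(aL)=\Theta(rb/a)\to\infty$, Lemma 2 gives condition 1 of Lemma 4.

*Step 3: Removing the selection bias.* Lemma 3 gives only $\|\mathbf W\|=O(h)$, which is too weak when $\alpha$ is close to one. We improve it by using the fact that few nodes have degrees low enough to be selected.

Fix a small $\varepsilon>0$ and let $t_*=\lceil\varepsilon^2N'\rceil$. For $t_*\le t<N'$ and $v\in\mathcal C_k$, define

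$$\pi_{v,t}=b-(x_k-\varepsilon)_+h_t/t,\qquad\omega_{v,t}=e^{-t\,\mathrm{KL}(\pi_{v,t}\|b)} .$$

We have $\pi_{v,t}>0$ for large $N$, because $h_t/t=o(b)$. Let $\mathcal E_{v,t}$ be the event $B_v(t)\le t\pi_{v,t}$ if $x_k>\varepsilon$, and the sure event otherwise.

The likelihood ratio of $\mathbb P_b$ to $\mathbb P_{\pi_{v,t}}$ on the first $t$ terms is nondecreasing in their sum. It is therefore at most $\omega_{v,t}$ on $\mathcal E_{v,t}$, which proves (5). By (10),

$$\sum_v\omega_{v,t}=\sum_kN^{x_k^2-(x_k-\varepsilon)_+^2+o(1)}\le N^{3\varepsilon}.$$

The node $u_{t+1}$ has the least sketch degree among the unsampled nodes of its cluster. Since $h_t\ge\varepsilon h$, (11) and (12) show that $\mathcal E_{u_{t+1},t}$ holds. So rows $t_*+1,\dots,N'$ of the lower triangle of $\mathbf B'$ form a selection, with $\Lambda=3\varepsilon L$. Lemma 2 and (9) give $d=O(bN')$. By Lemma 8, these rows, centered at $\pi_{u_{t+1},t}$, have norm $O(\sqrt\varepsilon\,h)$ whp.

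Let $\boldsymbol\Theta$ be the symmetric matrix with entry $\pi_{u_{t+1},t}-b$ at $(u_{t+1},u_s)$ for $t\ge t_*$ and $s\le t$, and zeros elsewhere. Its entries have magnitude at most

$$\frac{h}{\varepsilon N'}=O\!\left(\frac{\delta}{\varepsilon r}\right)=o(\delta).$$

The remaining $t_*\times t_*$ corner of $\mathbf B'-b(\mathbf J-\mathbf I)$ has norm $O(\varepsilon h)$, by (7) applied to the sketch $S_{t_*}$. The bound (8) is $o(h)$, as is $\|a\mathbf I\|$. Altogether,

$$\|\mathbf W-\boldsymbol\Theta\|=O(\sqrt\varepsilon\,h),$$

with a constant independent of $\varepsilon$. By (13), condition 2 of Lemma 4 holds when $\varepsilon$ is small enough. ∎

**Proof of Theorem 7, part 2.** Let $\mathcal C_1$ be the given smallest cluster. We show that, at every degree value, its nodes are heavily outnumbered by those of some other cluster.

*Step 1: Choosing a competitor.* Consider any $t<N'$ and any counts $(t_k)$ summing to $t$, with $t_1=0$. Put $y_k=\delta t_k/h_t$, or $y_k=0$ if $t=0$. The average of the $y_k$ is at most $\sqrt\alpha D$. Hence the average of $x_k-x_1-y_k$ is at least $2\zeta$, where $\zeta=(1-\sqrt\alpha)c/2$. Each term is at most one, so at least $\zeta r$ terms are at least $\zeta$. Thus some $k$ satisfies

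$$x_k-x_1-y_k\ge\zeta,\qquad t_k\le t/(\zeta r).\tag{14}$$

*Step 2: Comparing expected counts.* Let $P_{t,j}$ be the mass function of the sum of independent $\mathrm{Bin}(j,a)$ and $\mathrm{Bin}(t-j,b)$ variables. Fix $\varepsilon>0$ with $3\varepsilon+4\sqrt\varepsilon<\zeta^2$. We claim that, for large $N$ and every integer $d$,

$$n_1P_{t,0}(d)\ge N^{-\varepsilon}\quad\Longrightarrow\quad n_kP_{t,t_k}(d)\ge N^{3\varepsilon}\,n_1P_{t,0}(d).\tag{15}$$

Suppose first that $\sigma^2t\le\sqrt R\,L$. Then (14) gives $\delta t_k\le L/(\zeta\sqrt R)=o(L)$. Comparing the two product measures outcome by outcome,

$$P_{t,t_k}(d)\ge\Big(\frac{1-a}{1-b}\Big)^{t_k}P_{t,0}(d)\ge e^{-\delta t_k/c}P_{t,0}(d).$$

Since $n_k/n_1\ge N^{\zeta^2}$, the claim follows in this case.

Suppose next that $\sigma^2t>\sqrt R\,L$, and write $d=bt-zh_t$. By (10), the premise of (15) forces $|z|\le x_1+2\sqrt\varepsilon$. A mode of $\mathrm{Bin}(t_k,a)$ equals $at_k+O(1)$ and has probability at least $1/(t_k+1)$. Subtracting it from $d$ leaves

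$$b(t-t_k)-(z+y_k)h_t+O(1).$$

Since $t_k=o(t)$, (10) gives $P_{t,t_k}(d)\ge N^{-(z+y_k)^2-o(1)}$. Using $0\le y_k\le1$ and (14),

$$\log_N\frac{n_kP_{t,t_k}(d)}{n_1P_{t,0}(d)}\ge x_k^2-(x_1+y_k)^2-4\sqrt\varepsilon-o(1)\ge\zeta^2-4\sqrt\varepsilon-o(1).$$

This proves (15).

*Step 3: Passing to actual counts.* Draw family (c) in advance. Let $\nu_k(t,j,d)$ count the nodes $v\in\mathcal C_k$ with $U_v(j)+V_v(t-j)=d$. It is binomial with mean $n_kP_{t,j}(d)$, and there are only $N^{o(1)}$ quadruples $(k,t,j,d)$. By the Markov and Chernoff inequalities, whp both of the following hold:

- For all $t$ and $d$, we have $\nu_1(t,0,d)\le N^\varepsilon n_1P_{t,0}(d)$.
- Every count whose mean is at least $N^{2\varepsilon}$ is at least half its mean.

Condition on such lists. Suppose $\mathcal C_1$ has not yet been sampled, and the rule chooses a value $d$ with $\nu_1(t,0,d)\ge1$. Then the premise of (15) holds. By (3), the number of unsampled nodes of sketch degree $d$ is at least

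$$\nu_k(t,t_k,d)-N'\ge\tfrac14N^{2\varepsilon}\,\nu_1(t,0,d).$$

The next sample therefore belongs to $\mathcal C_1$ with probability at most $4N^{-2\varepsilon}$. Summing over the $N'=N^{o(1)}$ steps completes the proof. ∎

## References

[1] M. Rahmani, A. Beckus, A. Karimian, and G. K. Atia, "Scalable and robust community detection with randomized sketching," arXiv:1805.10927.

[2] Y. Chen, M. Welling, and A. Smola, "Super-samples from kernel herding," *Proc. UAI*, 2010.

[3] T. F. Gonzalez, "Clustering to minimize the maximum intercluster distance," *Theoret. Comput. Sci.*, 1985.

[4] A. S. Maiya and T. Y. Berger-Wolf, "Sampling community structure," *Proc. WWW*, 2010.

[5] R. Mall, R. Langone, and J. A. K. Suykens, "FURS: Fast and unique representative subset selection retaining large scale community structure," *Soc. Netw. Anal. Min.*, 2013.

[6] A. Beckus and G. K. Atia, "Sketch-based community detection in evolving networks," arXiv:2009.11835.

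[7] D. G. Mixon and K. Xie, "Sketching semidefinite programs for faster clustering," arXiv:2008.04270.

[8] P. Abdalla and A. S. Bandeira, "Community detection with a subsampled semidefinite program," arXiv:2102.01419.

[9] T. T. Cai and X. Li, "Robust and computationally feasible community detection in the presence of arbitrary outlier nodes," *Ann. Statist.*, 2015.

[10] Y. Chen and J. Xu, "Statistical-computational tradeoffs in planted problems and submatrix localization with a growing number of clusters and submatrices," *J. Mach. Learn. Res.*, 2016.

[11] N. Ailon, Y. Chen, and H. Xu, "Iterative and active graph clustering using trace norm minimization without cluster size constraints," *J. Mach. Learn. Res.*, 2015.

[12] C. S. Mukherjee, P. Peng, and J. Zhang, "Recovering unbalanced communities in the stochastic block model with application to clustering with a faulty oracle," arXiv:2202.08522.

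[13] M. Zurek and Y. Chen, "Gap-free clustering: Sensitivity and robustness of SDP," arXiv:2308.15642.

[14] J. Friedman, J. Kahn, and E. Szemerédi, "On the second eigenvalue in random regular graphs," *Proc. STOC*, 1989.

[15] U. Feige and E. Ofek, "Spectral techniques applied to sparse random graphs," *Random Structures Algorithms*, 2005.
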